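\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}_m}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\title{On Feature Redundancy in Energy-based Models:\\ A Sharp Fourth-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalization bounds of Laakom et al.\ for energy-based models (EBMs) with $D$ diverse features contain the complexity of one feature multiplied by $D$. In this paper, we determine how far this factor can be lowered through two measures of redundancy: the correlation level $\lambda\in[1,D]$ of the features and the number $H$ of bits needed to encode the feature vector. Apart from a term due to the output weights, the optimal factor is $D\min\{1,(\lambda H/D)^{1/4}\}$ whenever $H\geq 2\log_2(2D)$. Beyond an explicit sample size, our upper and lower bounds match up to absolute constants for regression, classification, and implicit regression. They also cover approximate encoding. In particular, we construct models with the same norm, the same covariance, and maximal diversity whose generalization gaps grow as $D^{3/4}H^{1/4}$. Among them, the least redundant model has the largest gap.
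\end{abstract}

\section{Introduction}

An energy-based model (EBM) scores a pair $(x,y)$ by an energy $E(h,x,y)$ and predicts by minimizing over $y$ \cite{lecun}. The energy is computed from an inner model
\begin{equation}
h(x)=w^T\Phi(x)=\sum_{i=1}^D w_i\phi_i(x),\qquad \|w\|_\infty\leq 1,
\end{equation}
whose features $\phi_i$ are learned from a class $\cF$. Many training methods penalize redundancy among these features \cite{decov,twins,vicreg}, following an idea of Barlow \cite{barlow}.

Laakom, Raitoharju, Iosifidis, and Gabbouj \cite{source} studied this practice in the probably approximately correct (PAC) framework; see also \cite{distinct}. They call a feature set $\vartheta$-diverse if $\frac12\sum_{i\neq j}(\phi_i(x)-\phi_j(x))^2\geq\vartheta^2$ with a probability $\tau$, which we take to be one. For nonnegative features with $\|\Phi(x)\|_2\leq A$ and $m$ training examples, their bound on the generalization gap in classification is
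\begin{equation}\label{eq:source}
4D\,\R(\cF)+\sqrt{DA^2-\vartheta^2}\sqrt{\frac{\log(2/\delta)}{2m}},
\end{equation}
where $\R$ is the Rademacher complexity and $1-\delta$ is the confidence. They conclude that less redundant features generalize better. However, the factor $D\,\R(\cF)$, which appears in all four of their bounds, does not involve redundancy. We ask how much it can be reduced. The answer requires separating linear redundancy from redundancy in the sense of coding.

Throughout, the functions in $\cF$ take values in $[0,1]$, and $\cP\subseteq\cF^D$ is the family of feature maps available to the learner.

\begin{definition}[$\lambda$-decorrelation]
For $0<\lambda\leq D$, the family $\cP$ is $\lambda$-decorrelated if $\operatorname{Var}(w^T\Phi(x))\leq\lambda D/4$ under the data distribution for all $\Phi\in\cP$ and $\|w\|_\infty\leq1$.
\end{definition}

\begin{definition}[$(H,\eta)$-redundancy]\label{def:red}
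For $H\geq1$ and $\eta\geq0$, the family $\cP$ is $(H,\eta)$-redundant if there is a codebook $\cC\subset[0,1]^D$ with $|\cC|\leq2^H$ such that $\min_{c\in\cC}\|\Phi(x)-c\|_1\leq\eta D$ for all $\Phi\in\cP$ and all $x$.
\end{definition}

Uncorrelated features, which are the target of \cite{decov,twins,vicreg}, have $\lambda=1$, while $\lambda=D$ is no restriction. Independent fair bits need $H=D$ when $\eta=0$. Features can be uncorrelated and still highly redundant. An example is a set of classifiers whose joint output stays near a Hadamard code, as with error-correcting output codes \cite{ecoc}.

In learning theory, several kinds of structure are known to lower the complexity of a sum of features. Sampling a few of its terms is Maurey's method \cite{pisier,sfbl}. The work closest to ours is that of Koltchinskii and Panchenko \cite{kp}, who sharpen this method when the weights are sparse or the features form a few tight clusters. Neither property holds for equally weighted uncorrelated bits. When only $k$ of $D$ ReLU features are active on each input, the factor $D$ improves to $\sqrt{Dk}$ up to logarithms \cite{adkm,li}. This is no gain when half of the features are active. The information content of a representation also enters the bounds of \cite{ib,mdl}, which concern other quantities and do not give the dependence on $D$ studied here.

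We show that the two kinds of redundancy act through a single number,
\begin{equation}\label{eq:rate}
\rho=\min\Big\{1,\ \eta+\sqrt{\lambda H/D}\Big\},
\qquad\text{and the optimal rate is}\qquad
U_m=D\sqrt{\frac{1+d\rho}{m}},
\end{equation}
where $d$ is the capacity of one feature. Our contributions are the following:
\begin{itemize}
\item We prove the upper bound in \eqref{eq:rate}. For uncorrelated features and $\eta=0$, it replaces the factor $D$ in front of $\sqrt{d/m}$ by $D^{3/4}H^{1/4}$.
\item We construct models that attain this rate for all four energy functions of \cite{source}. For two of these energies, we also show that no training algorithm has a smaller order of excess energy.
\item We show that removing redundancy can increase the gap by a factor of order $(D/\log D)^{1/4}$, while $A$, $\vartheta$, the covariance, and the order of $\R(\cF)$ stay fixed.
\end{itemize}

\section{PAC-learning of EBMs With $(H,\eta)$-redundancy}

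We first fix the notation. Let $\cH=\{w^T\Phi:\Phi\in\cP,\ \|w\|_\infty\leq1\}$ and $L=\log_2(2D)$. We write $P$ for the true expectation and $P_m$ for the average over $m$ independent examples. The generalization gap and the Rademacher complexity are
\[
\Gamma_m(E)=\E\sup_{h\in\cH}(P-P_m)E(h,\cdot,\cdot),
\qquad
\R(\cG)=\E\sup_{f\in\cG}\frac1m\sum_{t=1}^m\sigma_tf(x_t),
\]
with independent uniform signs $\sigma_t$. Suprema are assumed measurable. The letter $C$ denotes absolute constants, and $\asymp$ denotes equality up to absolute constant factors.

\begin{definition}
The class $\cF$ has capacity $d\geq1$ if, for every threshold $u$ and any $m$ inputs, the functions $\one\{\phi>u\}$, $\phi\in\cF$, realize at most $2^d$ patterns on these inputs.
\end{definition}

This holds when $|\cF|\leq2^d$. By Sauer's lemma, it also holds with $d=q\log_2(em/q)$ for a class of pseudo-dimension $1\leq q\leq m$, such as a class of neural networks.

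We use three standard facts \cite{mohri}. \emph{Symmetrization} bounds $\E\sup_{\cG}(P-P_m)f$ and $\E\sup_{\cG}(P_m-P)f$ by $2\R(\cG)$. \emph{Contraction} states that applying $K$-Lipschitz maps, which may depend on the example, multiplies $\R$ by at most $K$. \emph{Massart's lemma} bounds the Rademacher average of $N$ vectors in $[-1,1]^m$ by $\sqrt{2\ln N/m}$.

Our upper bound uses short randomized descriptions of the inner model. The next definition is a variant of the approximate description length of Daniely and Granot \cite{adl}.

\begin{definition}\label{def:comp}
A class $\cG$ of functions with values in $[-1,1]$ is $(a,b)$-compressible if the following holds for all inputs $x_1,\dots,x_m$ and all $\gamma\in(0,1]$. There are a random seed $\omega$ and vectors $\hat f_\omega\in\mathbb R^m$, $f\in\cG$, called $\gamma$-sketches, such that
\begin{enumerate}
\item[(i)] coordinate $t$ of $\hat f_\omega$ has mean $f(x_t)$ and variance at most $\gamma^2$;
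\item[(ii)] for every $\omega$, we have $\log_2|\{\hat f_\omega:f\in\cG\}|\leq26(a/\gamma^2+b/\gamma)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:sketch}
If $\cF$ has capacity $d$ and $\cP$ is $(H,\eta)$-redundant, then $\{(h-Ph)/D:h\in\cH\}$ is $(1+d\eta,\ d\sqrt H)$-compressible.
\end{lemma}

Maurey's method reads $\gamma^{-2}$ features to reach accuracy $\gamma$. When $\eta=0$, Lemma \ref{lem:sketch} reads only $O(\sqrt H/\gamma)$. It predicts each sampled feature from the earlier ones by weighted majority \cite{wm} and uses the prediction as a control variate, a classical device in Monte Carlo integration \cite{novak}. The next lemma converts this saving into a complexity bound when the variance is small.

\begin{lemma}\label{lem:local}
Let $a,b>0$ and $0<v\leq1$. If $\cG$ is $(a,b)$-compressible and $Pf^2\leq v^2$ for all $f\in\cG$, then
\[
\R(\cG)\leq C\bigg(\sqrt{\frac{a+bv}{m}}+\frac{b\log_2^2(2/v)}{m}\bigg).
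\]
\end{lemma}

\begin{theorem}\label{thm:upper}
If $\cF$ has capacity $d$ and $\cP$ is $\lambda$-decorrelated and $(H,\eta)$-redundant, then
\[
\R(\cH)\leq C\bigg(U_m+\frac{Dd\sqrt H\log_2^2(2D/\lambda)}{m}\bigg).
\]
\end{theorem}

Next, we construct the family that attains this bound. Let $\ell,k,p\geq1$ be powers of two with $D=\ell kp^2$, let $J\geq1$ be an integer, and let $G=\mathbb F_2^{\log_2p}$. An input $x=(j,z,\xi,\zeta)$ has four independent uniform components:
\begin{itemize}
\item $j\in[J]$, $z\in G$, and $\zeta\in\{\pm1\}^k$;
\item $\xi$, a row or a negated row of a Hadamard matrix of order $kp$, with entries indexed by $[k]\times G$.
\end{itemize}
The learnable parameters are signs $\alpha_j$ and $\theta_{j,s,g}$. For $(s,g,l)\in[k]\times G\times G$, put
\begin{equation}\label{eq:construction}
\psi_{s,g,l}(x)=
\begin{cases}
\theta_{j,s,g}\,\zeta_s,& z=g,\\
\alpha_j\,\xi_{s,g}\,(-1)^{\langle l,z+g\rangle},& z\neq g,
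\end{cases}
\qquad
\phi_{s,g,l}=\frac{1+\psi_{s,g,l}}{2}.
\end{equation}
The map $\Phi$ lists each $\phi_{s,g,l}$ exactly $\ell$ times. We let $\cP$ consist of all these maps and $\cF$ of all their coordinates. The $p$ signs in a group $(s,g)$ agree when $z=g$ and sum to zero otherwise. Agreement is just rare enough to leave them uncorrelated.

\begin{lemma}\label{lem:example}
The family \eqref{eq:construction} has the following properties.
\begin{enumerate}
\item[(a)] We have $|\cF|\leq D4^J$, and all $\Phi\in\cP$ have the same distribution. The $\phi_{s,g,l}$ are pairwise independent fair bits, and $\cP$ is $\ell$-decorrelated.
\item[(b)] The family is both $(k+L,0)$-redundant and $(L,\frac1{2p})$-redundant. The Shannon entropy of $\Phi(x)$ is between $k$ and $k+L$ bits.
\item[(c)] If $m\geq\max\{2,Jp\}$, then $\R(\cH)\geq\frac D4\sqrt{\max\{1,J/p\}/m}$ and $\R(\cF)\geq\frac14\sqrt{J/m}$.
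\end{enumerate}
\end{lemma}

Our lower bounds hold in the range
\begin{equation}\label{eq:range}
D\geq2\text{ a power of two},\qquad d\geq2L,\qquad H\geq2L,\qquad1\leq\lambda\leq D,\qquad\eta\geq0.
\end{equation}
The conditions on $d$ and $H$ are mild: $D$ nonconstant uncorrelated features are distinct functions and jointly take more than $D$ values.

\begin{theorem}\label{thm:lower}
Under \eqref{eq:range}, there is a family of the form \eqref{eq:construction} with $|\cF|\leq2^d$ that is $\lambda$-decorrelated and $(H,\eta)$-redundant and satisfies $\R(\cH)\geq U_m/26$ for all $m\geq2d/\rho$.
\end{theorem}

In Sections \ref{sec:reg} to \ref{sec:imp}, we transfer these results to the energies of \cite{source}. We write $\Gamma^*_m(E)$ for the supremum of $\Gamma_m(E)$ over all data distributions and all families satisfying the hypotheses of Theorem \ref{thm:upper}. We also put
\[
m_0=dHL^4/\rho.
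\]
If the energy takes values in an interval of length $M$, McDiarmid's inequality turns each upper bound into one that holds with probability $1-\delta$, at the additional cost $M\sqrt{\ln(1/\delta)/(2m)}$.

\subsection{Regression Task}\label{sec:reg}

For labels with $|y|\leq B$, the two regression energies are $E_2=\frac12(h(x)-y)^2$ and $E_1=|h(x)-y|$. We take $B\geq D$, so that the label range contains the range of the inner model.

\begin{theorem}\label{thm:reg}
Under \eqref{eq:range}, for $B\geq D$ and $m\geq m_0$, we have
\[
\Gamma_m^*(E_2)\asymp B\,U_m,\qquad\Gamma_m^*(E_1)\asymp U_m.
\]
\end{theorem}

For smaller $B$, the upper bounds still hold, with $D$ in place of $B$.

\subsection{Binary Classifier}

We now take $y\in\{\pm1\}$ and the energy $E_c=-yh(x)$, which is the setting of \eqref{eq:source}.

\begin{theorem}\label{thm:class}
Under \eqref{eq:range}, for $m\geq m_0$, we have $\Gamma_m^*(E_c)\asymp U_m$.
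\end{theorem}

The construction also lets us vary the entropy while keeping the quantities in \eqref{eq:source} fixed.

\begin{theorem}\label{thm:reverse}
Let $D\geq2$ be a power of two, $d\geq\max\{2L,\sqrt D\}$, and $m\geq dDL^4$. For every $k\in\{D,D/4,D/16,\dots\}$ with $k\geq L$, there are a data distribution and a family of maps with $2D$ binary features such that:
\begin{enumerate}
\item[(a)] at every input, every map has squared norm $A^2=D$ and diversity $\vartheta^2=D^2$, which is the largest possible for $2D$ features in $[0,1]$;
\item[(b)] the mean and the covariance of the features depend neither on the map nor on $k$, and $\R(\cF)\asymp\sqrt{d/m}$;
\item[(c)] the feature vector has entropy between $k$ and $2k$ bits, and
\[
\Gamma_m(E_c)\asymp D^{3/4}k^{1/4}\,\R(\cF).
\]
\end{enumerate}
\end{theorem}

The bound \eqref{eq:source} has the same order for all these models. It is tight for the least redundant one, $k=D$, and is too large by a factor of order $(D/\log D)^{1/4}$ for the most redundant one.

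\subsection{Implicit Regression}\label{sec:imp}

Here there are two inner models and the energy is $E_I=\frac12(h^{(1)}(x)-h^{(2)}(y))^2$. We assume that each of the two families satisfies the hypotheses of Theorem \ref{thm:upper}. The supremum in $\Gamma_m$ is over both models.

\begin{theorem}\label{thm:imp}
Under \eqref{eq:range}, for $m\geq m_0$, we have $\Gamma_m^*(E_I)\asymp D\,U_m$.
\end{theorem}

Thus, the same factor $\sqrt\rho$ governs all four energies.

\subsection{General Discussion}

Neither assumption improves the worst-case rate on its own, since $\rho=1$ both for $(\lambda,H)=(1,D)$ and for $\lambda=D$. An improvement requires $\eta\ll1$ and $\lambda H\ll D$. In other words, the features must be weakly correlated but strongly dependent.

The $\vartheta$-diversity of \cite{source} fits into this picture. For nonnegative features,
\[
\|\Phi\|_1^2=D\|\Phi\|_2^2-\frac12\sum_{i\neq j}(\phi_i-\phi_j)^2\leq DA^2-\vartheta^2.
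\]
Hence a $\vartheta$-diverse family is $(1,\eta)$-redundant, with codebook $\{0\}$ and $\eta=\sqrt{DA^2-\vartheta^2}/D$. It is also $\min\{D,4\eta^2D\}$-decorrelated, so Theorem \ref{thm:upper} applies with $\rho\leq3\eta$. This special case is analogous to the sparsity bounds of \cite{adkm,li}. It shows that a value of $\vartheta^2$ close to $DA^2$ makes the feature vector compressible. The new term in our rate is $\sqrt{\lambda H/D}$, which also applies to dense features.

Definition \ref{def:red} uses one codebook for the whole family. The codebook can be learned if it is small compared with the capacity, and some condition of this kind is necessary.

\begin{proposition}\label{prop:learned}
Suppose that the codebook in Definition \ref{def:red} may depend on $\Phi$. Theorem \ref{thm:upper} remains true if $2^H\leq d\rho$. In contrast, for $D$ and $d$ as in \eqref{eq:range}, there is such a family with $\lambda=1$, $\eta=0$, and $2^H=dD$ for which $\R(\cH)\geq\frac{D}{12}\sqrt{d/m}$ for all $m\geq d$.
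\end{proposition}

Our results concern the worst case over distributions and families. Particular codebooks may allow smaller gaps, and we do not determine the exact rate for $m<m_0$. The results also leave room for diversity to help approximation or optimization, so they do not conflict with the experiments in \cite{source}.

\section{Limits of Regularization Algorithms}

A large uniform gap does not by itself prevent a well-chosen regularizer, such as the one proposed in \cite{source}, from selecting a good model. We therefore consider an arbitrary, possibly randomized, algorithm that maps the training set to some $\hat h\in\cH$.

\begin{theorem}\label{thm:minimax}
Assume \eqref{eq:range} and $m\geq dD\rho/\lambda$, and take the family and the input distribution of Theorem \ref{thm:lower}. Let $E$ be $E_c$, or $E_1$ with $B\geq D$. For every algorithm, there is a conditional distribution of the labels such that
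\[
\E\,PE(\hat h,\cdot,\cdot)-\min_{h\in\cH}PE(h,\cdot,\cdot)\geq\frac{D}{405}\sqrt{\frac{d\rho}{m}}.
\]
\end{theorem}

A minimizer of the empirical energy has expected excess energy at most $\Gamma_m(E)$. It is therefore optimal up to a constant factor when, in addition, $m\geq m_0$ and $d\rho\geq1$.

\section{Conclusion}

We determined the optimal dependence of EBM generalization bounds on the correlation and the code length of the features. With exact encoding, the factor $D$ of \cite{source} can be replaced by $D\min\{1,(\lambda H/D)^{1/4}\}$ and by nothing of smaller order. Lowering correlation reduces this factor, whereas lowering redundancy in the sense of coding increases it. It remains open whether stronger conditions than decorrelation, such as sub-Gaussian feature vectors, give a better exponent at the same code length.

\newpage
\section*{Supplementary Material}
\section{Proofs}

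\subsection{Proof of Lemma \ref{lem:sketch}}
\begin{proof}
Fix $h=w^T\Phi$, and put $\mu=Ph/D$ and $f=h/D-\mu$. Both $|\mu|$ and $|f|$ are at most one. A \emph{query} is a pair $q=(i,u)\in[D]\times[0,1)$, and the answer of a vector $c\in[0,1]^D$ is $c[q]=\one\{c_i>u\}$. For a uniform query,
\begin{equation}\label{eq:query}
\E_q\big[w_i\,c[q]\big]=w^Tc/D,\qquad \Pr_q\big(c[q]\neq c'[q]\big)=\|c-c'\|_1/D.
\end{equation}

\emph{The seed.} Let $n=\lceil9\eta/\gamma^2+3\sqrt H/\gamma\rceil$ and $r=\lceil12/\gamma^2\rceil$. The seed consists of uniform queries $q_s=(i_s,u_s)$ and uniform numbers $u_s'\in[-1,1)$ for $s\leq n+r$, all independent. Define the signs
\[
\epsilon_s=2\cdot\one\{w_{i_s}>u_s'\}-1,\qquad\epsilon'_s=2\cdot\one\{\mu>u_s'\}-1.
\]
Given $q_s$, their means are $w_{i_s}$ and $\mu$.

\emph{Prediction.} Fix an input $x$ and give every codeword weight one. At step $s\leq n$, let $\pi_s(q)\in\{0,1\}$ be the weighted majority answer of the codewords to $q$, with ties resolved as $0$. Then halve the weight of every codeword $c$ with $c[q_s]\neq\Phi(x)[q_s]$.

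Let $N$ count the steps with $\pi_s(q_s)\neq\Phi(x)[q_s]$, and let $N^*$ count the wrong answers of a codeword nearest to $\Phi(x)$. Each of the $N$ mistakes multiplies the total weight by at most $3/4$. Thus $2^{-N^*}\leq2^H(3/4)^N$, which gives the bound $N\leq3(N^*+H)$ of \cite{wm}. By \eqref{eq:query}, $\E N\leq3(n\eta+H)$.

\emph{The sketch.} With $\bar\pi=\frac1n\sum_{s\leq n}\pi_s$, set
\[
\hat f_\omega(x)=\frac1n\sum_{s=1}^n\epsilon_s\big(\Phi(x)[q_s]-\pi_s(q_s)\big)+\frac1r\sum_{s=n+1}^{n+r}\big(\epsilon_s\bar\pi(q_s)-\epsilon'_s\big).
\]
For $s\leq n$, define
\[
X_s=\E_q[w_i\pi_s(q)]+\epsilon_s\big(\Phi(x)[q_s]-\pi_s(q_s)\big).
\]
The function $\pi_s$ is determined by the earlier steps. Given these steps, $X_s$ has mean $h(x)/D$ by \eqref{eq:query}, and its variance is at most the conditional probability of a mistake at step $s$. Martingale differences are orthogonal, so $\bar X=\frac1n\sum_sX_s$ has mean $h(x)/D$ and variance at most $\E N/n^2$. Given the first $n$ steps, $\hat f_\omega(x)$ has mean $\bar X-\mu$ and variance at most $4/r$. Hence $\E\hat f_\omega(x)=f(x)$ and
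\[
\operatorname{Var}\hat f_\omega(x)\leq\frac{3\eta}{n}+\frac{3H}{n^2}+\frac4r\leq\gamma^2.
\]

\emph{Counting.} Fix the seed. The vector $(\hat f_\omega(x_t))_{t\leq m}$ is determined by $n+2r$ signs and by the $n$ patterns $(\one\{\phi_{i_s}(x_t)>u_s\})_{t\leq m}$, $s\leq n$. Each pattern has at most $2^d$ possible values. Since $n\leq9\eta/\gamma^2+4\sqrt H/\gamma$ and $r\leq13/\gamma^2$, the base-two logarithm of the number of sketches is at most
\[
n(d+1)+2r\leq2dn+2r\leq26\bigg(\frac{1+d\eta}{\gamma^2}+\frac{d\sqrt H}{\gamma}\bigg).\qedhere
\]
\end{proof}

\subsection{Proof of Lemma \ref{lem:local}}
\begin{proof}
We use coarse sketches where $|f|$ is large and fine sketches elsewhere. We may assume $a\leq m$, since $\R(\cG)\leq1$. Put
\[
\gamma_0=\max\{v,\sqrt{a/m}\},\qquad\gamma_k=2^k\gamma_0,\qquad K=\lfloor\log_2(1/\gamma_0)\rfloor.
\]
Fix the inputs $x_1,\dots,x_m$.

\emph{Step 1: decomposition.} For each $0\leq k\leq K$, draw $2k+1$ independent seeds for $\gamma_k$-sketches, independently across levels. Denote all the seeds by $\omega$. The first sketch of $f$ at level $k$ is called $\hat f_k$, and the other $2k$ are \emph{tests}.

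For $1\leq k\leq K$, let $Z_k(t)=1$ if at least $k$ tests of level $k$ exceed $16\gamma_k$ in absolute value at coordinate $t$, and let $Z_k(t)=0$ otherwise. Put $Z_0=1$ and $Z_{K+1}=0$, and define
\[
g_k^f(t)=\hat f_k(t)\,\one\{k\text{ is the largest level with }Z_k(t)=1\}.
\]
The tests are independent of the $\hat f_k$, so
\begin{equation}\label{eq:decomp}
f(x_t)=\sum_{k=0}^K\E_\omega g_k^f(t).
\end{equation}
The vector $g_k^f$ depends only on sketches of levels at least $k$. For fixed $\omega$, the logarithm of the number of such vectors is therefore at most
\begin{equation}\label{eq:count}
N_k:=26\sum_{j=k}^K(2j+1)\Big(\frac a{\gamma_j^2}+\frac b{\gamma_j}\Big)\leq C(k+1)\Big(\frac a{\gamma_k^2}+\frac b{\gamma_k}\Big).
\end{equation}

\emph{Step 2: second moments.} Fix $t$ and write $u=f(x_t)$. If $|u|\leq8\gamma_k$, Chebyshev's inequality shows that each test of level $k$ exceeds its threshold with probability at most $1/64$. Since $\binom{2k}{k}64^{-k}\leq16^{-k}$, for every $u$ we have
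\[
\Pr(Z_k=1)\leq16^{-k}+\one\{|u|>8\gamma_k\}.
\]
If $|u|>32\gamma_k$, each test fails to exceed its threshold with probability at most $4\gamma_k^2/u^2$. Markov's inequality then gives $\Pr(Z_k=0)\leq8\gamma_k^2/u^2$. Thus $u^2\Pr(Z_k=0)\leq1024\gamma_k^2$ for every $u$. This also holds for $k=K+1$, because $\gamma_{K+1}>1$. By independence of the levels, with $c_0=4097$,
\[
\E_\omega g_k^f(t)^2\leq\Pr(Z_k=1)\Pr(Z_{k+1}=0)(u^2+\gamma_k^2)\leq c_0\gamma_k^2\big(16^{-k}+\one\{|u|>8\gamma_k\}\big).
\]
For a parameter $\nu>0$, let $\nu_k=\min\{\nu,1/(8c_0\gamma_k)\}$. Summing geometric series gives
\begin{equation}\label{eq:penalty}
\sum_{k=0}^K\frac{\nu_k}2\E_\omega g_k^f(t)^2\leq c_0\nu\gamma_0^2+\Psi(f(x_t)),\qquad\Psi(u)=\min\{c_0\nu u^2,|u|/8\}.
\end{equation}
The function $\Psi$ is $\frac14$-Lipschitz.

\emph{Step 3: maximal inequality.} For any $g\in\mathbb R^m$, we have $\E_\sigma\exp\big(\sum_t(\nu_k\sigma_tg(t)-\nu_k^2g(t)^2/2)\big)\leq1$. Jensen's inequality and \eqref{eq:count} give the offset bound (as in \cite{offset})
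\[
\E_\sigma\sup_{f\in\cG}\sum_t\Big(\sigma_tg_k^f(t)-\frac{\nu_k}2g_k^f(t)^2\Big)\leq\frac{N_k}{\nu_k}.
\]
We sum over $k$, average over $\omega$, and move the sum and the average inside the supremum. By \eqref{eq:decomp} and \eqref{eq:penalty},
\[
\E_\sigma\sup_{f\in\cG}\Big(\frac1m\sum_t\sigma_tf(x_t)-P_m\Psi(f)\Big)\leq c_0\nu\gamma_0^2+\frac1m\sum_k\frac{N_k}{\nu_k}.
\]
Now average over the inputs. Symmetrization and contraction give
\[
\E\sup_fP_m\Psi(f)\leq\sup_fP\Psi(f)+\tfrac12\R(\cG)\leq c_0\nu\gamma_0^2+\tfrac12\R(\cG).
\]
Using $1/\nu_k\leq1/\nu+8c_0\gamma_k$ and \eqref{eq:count}, we obtain
\[
\tfrac12\R(\cG)\leq2c_0\nu\gamma_0^2+C\,\frac{a+b\gamma_0}{m\nu\gamma_0^2}+\frac Cm\Big(\frac a{\gamma_0}+b(K+1)^2\Big).
\]
Choose $\nu$ so that $\nu\gamma_0^2=\sqrt{(a+b\gamma_0)/m}$. The lemma follows from
\[
\frac{a}{m\gamma_0}\leq\sqrt{\frac am},\qquad
\frac{b\gamma_0}{m}\leq\frac{bv}{m}+\frac am+\frac{b^2}{m^2},\qquad
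K+1\leq\log_2\frac2v.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
If $\rho=1$, write $\phi=\int_0^1\one\{\phi>u\}\,du$ and apply Massart's lemma at each $u$ to the patterns and their negatives. This gives $\R(\cH)\leq D\sqrt{2(d+1)\ln2/m}\leq CU_m$.

If $\rho<1$, let $\cG=\{(h-Ph)/D:h\in\cH\}$. Since $|Ph|\leq D$, we have $\R(\cH)\leq D\,\R(\cG)+D/\sqrt m$. By Lemma \ref{lem:sketch} and decorrelation, Lemma \ref{lem:local} applies with $a=1+d\eta$, $b=d\sqrt H$, and $v=\sqrt{\lambda/D}$. Finally, $a+bv=1+d\rho$ and $2/v\leq2D/\lambda$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:example}}
\begin{proof}
(a) Each coordinate of $\Phi$ depends on $2J$ parameters, so $|\cF|\leq D4^J$. The vector $\Phi(x)$ is a fixed function of
\begin{equation}\label{eq:triple}
\big(z,\ \alpha_j\xi,\ (\theta_{j,s,z}\zeta_s)_{s\leq k}\big).
\end{equation}
For all parameters, this triple is uniform on the same set, of size $p\cdot2kp\cdot2^k\leq2^{k+L}$. Hence the distribution of $\Phi$ does not depend on the parameters.

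Write $\psi_{s,g,l}=\beta_{s,g}(-1)^{\langle l,z+g\rangle}$, where $\beta_{s,g}$ equals $\theta_{j,s,g}\zeta_s$ if $z=g$ and $\alpha_j\xi_{s,g}$ otherwise. Given $(j,z)$, the $\beta_{s,g}$ are centered and orthonormal. Therefore $P\psi_{s,g,l}=0$, signs from different groups are orthogonal, and
\[
P(\psi_{s,g,l}\psi_{s,g,l'})=\E_z(-1)^{\langle l+l',z+g\rangle}=\one\{l=l'\}.
\]
Centered orthogonal signs are pairwise independent. The $\ell$ copies of a feature have total weight at most $\ell$ in absolute value, so $\operatorname{Var}(w^T\Phi)\leq kp^2\ell^2/4=\ell D/4$.

(b) The common range of the maps is a codebook of size at most $2^{k+L}$, which also bounds the entropy from above. Given $(j,z,\xi)$, the map $\zeta\mapsto\Phi(x)$ is injective, so the entropy is at least $k$.

For the second codebook, replace the $D/p$ coordinates with $g=z$ by $1/2$. The resulting vector is at $\ell_1$ distance $D/(2p)$ from $\Phi(x)$. It depends only on the first two entries of \eqref{eq:triple}, so it takes at most $2D=2^L$ values.

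(c) Let $Y=\sum_{t\leq m}\sigma_tI_t$, where the $I_t\in\{-1,0,1\}$ are i.i.d., independent of the $\sigma_t$, and nonzero with probability $\pi\geq1/m$. Then $\E Y^2=m\pi$ and $\E Y^4\leq m\pi+3(m\pi)^2\leq4(m\pi)^2$. H\"older's inequality gives
\begin{equation}\label{eq:moment}
\E|Y|\geq(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\geq\tfrac12\sqrt{m\pi}.
\end{equation}
When all weights equal one, the signs in each group with $g\neq z$ cancel, and
\[
h(x)=\frac D2+\frac{\ell p}{2}\sum_{s=1}^k\theta_{j,s,z}\zeta_s.
\]
Maximizing over $\theta$ and applying \eqref{eq:moment} with $\pi=1/(Jp)$, we get
\[
\R(\cH)\geq\frac{\ell p}{2m}\sum_{j,s,g}\E\Big|\sum_t\sigma_t\zeta_{t,s}\one\{j_t=j,z_t=g\}\Big|
\geq\frac{\ell p}{4m}\,Jkp\sqrt{\frac m{Jp}}=\frac D4\sqrt{\frac J{pm}}.
\]
Fixing $\Phi$ and maximizing over $w$ instead, \eqref{eq:moment} with $\pi=1/2$ gives $\R(\cH)\geq D/\sqrt{8m}$. Finally, take a single feature, set $\theta_{j,s,g}=\alpha_j$, and maximize over $\alpha$. Then \eqref{eq:moment} with $\pi=1/J$ gives $\R(\cF)\geq\frac14\sqrt{J/m}$.
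\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
Let $J=\lfloor d/4\rfloor$, so that $J\geq d/8$ and $D4^J\leq2^d$. Let $\ell$ be the power of two with $\lambda/2<\ell\leq\lambda$. For a power of two $p$ with $\ell p^2\leq D$, put $k=D/(\ell p^2)$. Call $p$ \emph{admissible} if $k\leq H/2$ or $1/(2p)\leq\eta$. The largest candidate has $k\leq2\leq H/2$ and is admissible. Choose the smallest admissible $p$. Since $L\leq H/2$, Lemma \ref{lem:example} shows that the family is $\lambda$-decorrelated and $(H,\eta)$-redundant.

We claim that
\begin{equation}\label{eq:p}
\rho/5\leq1/p\leq2\rho.
\end{equation}
Admissibility gives $1/p\leq2\eta$ or $1/p^2=\ell k/D\leq\lambda H/D$. Together with $1/p\leq1$, this proves the right inequality. The left one is clear if $p=1$. Otherwise $p/2$ is not admissible, so $\eta<1/p$ and $H<8k$. Then $\lambda H/D<16\ell k/D=16/p^2$, and hence $\rho<5/p$.

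By \eqref{eq:p}, we have $Jp\leq2d/\rho\leq m$ and $J/p\geq d\rho/40$. Lemma \ref{lem:example}(c) now yields
\[
\R(\cH)\geq\frac D4\sqrt{\frac{1+d\rho}{41m}}\geq\frac{U_m}{26}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorems \ref{thm:reg} and \ref{thm:class}}
\begin{proof}
For $m\geq m_0$, we have $d\sqrt HL^2/m\leq\sqrt{d\rho/m}$, so Theorem \ref{thm:upper} gives $\R(\cH)\leq CU_m$. As functions of $h(x)\in[-D,D]$, the energies $E_c$ and $E_1$ are $1$-Lipschitz and $E_2$ is $(D+B)$-Lipschitz. The upper bounds follow by symmetrization and contraction.

For the lower bounds, take the family of Theorem \ref{thm:lower}, which applies because $m_0\geq2d/\rho$. Let $\sigma$ be a uniform sign independent of $x$. With $y=\sigma$, we have $\Gamma_m(E_c)=\R(\cH)$. With $y=B\sigma$, we have $E_1=B-\sigma h(x)$, so $\Gamma_m(E_1)=\R(\cH)$.

For $E_2$, keep $y=B\sigma$. Symmetrization and contraction give
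\begin{equation}\label{eq:square}
\E\sup_{h\in\cH}(P_m-P)(h^2/2)\leq2D\,\R(\cH).
\end{equation}
The gap of the model $h/4\in\cH$ is $\frac B4P_m(\sigma h)-\frac1{16}(P_m-P)(h^2/2)$. Thus
\[
\Gamma_m(E_2)\geq\Big(\frac B4-\frac D8\Big)\R(\cH)\geq\frac B8\,\R(\cH).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:reverse}}
\begin{proof}
Use \eqref{eq:construction} with $\ell=1$, $p=\sqrt{D/k}$, and $J=\lfloor d/4\rfloor$, and append the $D$ features $1-\phi_i$. Let the labels be uniform signs independent of the inputs.

Every feature vector has $D$ ones and $D$ zeros, so its squared norm is $D$ and its diversity is $D^2$. For any vector in $[0,1]^{2D}$, the diversity equals $(2D)^2$ times the variance of its entries, which is at most $D^2$. This proves (a). Part (b) follows from Lemma \ref{lem:example}(a),(c) and Massart's lemma, since there are now at most $2^{d+1}$ feature functions.

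The entropy claim follows from Lemma \ref{lem:example}(b) and $k\geq L$. The enlarged family is $(2k,0)$-redundant. It is also $2$-decorrelated, because its inner models have variance at most $D$. The gap equals $\R(\cH)$, so Lemma \ref{lem:example}(c) and Theorem \ref{thm:upper} give
\[
\frac D4\sqrt{\frac{d\sqrt{k/D}}{8m}}\leq\Gamma_m(E_c)\leq CD\Bigg(\sqrt{\frac{1+d\sqrt{k/D}}{m}}+\frac{d\sqrt kL^2}{m}\Bigg).
\]
Since $d\geq\sqrt D$ and $m\geq dDL^4$, both sides have order $D^{3/4}k^{1/4}\sqrt{d/m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:imp}}
\begin{proof}
The map $u\mapsto u^2/2$ is $2D$-Lipschitz on $[-2D,2D]$. Hence
\[
\Gamma_m(E_I)\leq4D\big(\R(\cH^{(1)})+\R(\cH^{(2)})\big)\leq CD\,U_m.
\]

For the lower bound, use the family of Theorem \ref{thm:lower} for both models, with $x$ and $y$ independent. Let $\cH_0=\{h-Ph:h\in\cH\}$, whose members have the form $\frac12w^T\psi$. Negating $(\xi,\zeta)$ preserves the input distribution and negates every member of $\cH_0$. It follows that $\E\sup_h(P_m-P)h=\R(\cH_0)$.

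Put $\bar\sigma=\frac1m\sum_t\sigma_t$. Maximizing over $w$ alone gives $\R(\cH_0)\geq\frac D2\E|\bar\sigma|$. Since $|Ph|\leq D/2$,
\[
\R(\cH)\leq\R(\cH_0)+\tfrac D2\E|\bar\sigma|\leq2\R(\cH_0).
\]
Fix a model $h^{(2)}$ with all weights equal to one, so that its mean is $D/2$, and take $h^{(1)}=h/16$. Averaged over $y_1,\dots,y_m$, the gap of this pair is
\[
\frac D{32}(P_m-P)h-\frac1{256}(P_m-P)(h^2/2).
\]
By Jensen's inequality and \eqref{eq:square}, $\Gamma_m(E_I)\geq(\frac D{64}-\frac D{128})\R(\cH)=\frac{D}{128}\R(\cH)$. Theorem \ref{thm:lower} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop:learned}}
\begin{proof}
The case $\rho=1$ of Theorem \ref{thm:upper} uses no codebook, so assume $\rho<1$. List each codebook with exactly $\lfloor2^H\rfloor$ entries, allowing repetitions. The sketch in Lemma \ref{lem:sketch} depends on the codebook only through its answers to the $n+r$ queries. Recording them costs at most $2^H(n+r)$ further bits. The centered class is therefore $(a,b)$-compressible with
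\[
a=2^H+(d+2^H)\eta,\qquad b=(d+2^H)\sqrt H.
\]
If $2^H\leq d\rho$, then $a\leq3d\rho$ and $b\leq2d\sqrt H$, and Lemma \ref{lem:local} gives the same bound as before.

For the example, use \eqref{eq:construction} with $\ell=p=1$, $k=D$, and $J=\lfloor d/4\rfloor$, but draw $\zeta$ uniformly from the rows and negated rows of a Hadamard matrix of order $D$. The features are still pairwise independent. Each $\Phi$ depends only on $(j,\zeta)$, so it takes at most $2JD\leq dD$ values. The maximization over $\theta$ in Lemma \ref{lem:example}(c) uses only that the $\zeta_s$ are signs. It gives $\R(\cH)\geq\frac D4\sqrt{J/m}\geq\frac D{12}\sqrt{d/m}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:minimax}}
\begin{proof}
We use Assouad's method \cite{tsybakov}. It suffices to treat $E_c$, because $|h(x)-By|=B-yh(x)$ for $y\in\{\pm1\}$.

Put $\varepsilon=\frac12\sqrt{Jp/m}$. By \eqref{eq:p}, $Jpk=JD/(\ell p)\leq dD\rho/\lambda\leq m$, so $k\varepsilon^2\leq1/4$. For a sign array $\theta$, let $P_\theta$ have the given input distribution and labels $y\in\{\pm1\}$ with
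\[
\E[y\mid x]=\frac12\sin\Big(\varepsilon\sum_{s=1}^k\theta_{j,s,z}\zeta_s\Big).
\]
Then $\E y=0$. By independence of the $\zeta_s$, we have $\E[y\zeta_s\mid j,z]=\kappa\,\theta_{j,s,z}$, where
\[
\kappa=\tfrac12\sin\varepsilon\,\cos^{k-1}\varepsilon\geq\varepsilon/8.
\]

Consider a model with parameters $(w,\alpha',\theta')$. Let $\bar w_{s,g}$ be the average of its $\ell p$ weights in group $(s,g)$, and put $u_{j,s,g}=\theta'_{j,s,g}\bar w_{s,g}\in[-1,1]$. The terms with $z\neq g$ contribute nothing to $P_\theta(yh)$, because $\xi$ is centered and independent of $(j,z,y)$. Therefore
\[
P_\theta(yh)=\frac{\kappa\ell}{2J}\sum_{j,s,g}\theta_{j,s,g}u_{j,s,g}.
\]
The class contains a model with $u=\theta$. The excess energy of $\hat h$ is thus $\frac{\kappa\ell}{2J}\sum_{j,s,g}(1-\theta_{j,s,g}\hat u_{j,s,g})$.

Changing one entry of $\theta$ changes $\E[y\mid x]$ by at most $\varepsilon$, and only on an event of probability $1/(Jp)$. For two random signs with means $\mu,\mu'\in[-\frac12,\frac12]$, the Kullback--Leibler divergence is at most the $\chi^2$ divergence $(\mu-\mu')^2/(1-\mu'^2)\leq\frac43(\mu-\mu')^2$. The divergence between the two distributions of the training set is therefore at most $\frac43m\varepsilon^2/(Jp)=\frac13$. By Pinsker's inequality, their total variation distance is less than $\frac12$.

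For uniform $\theta$, it follows that $\E[\theta_{j,s,g}\hat u_{j,s,g}]\leq\frac12$ for each of the $Jkp$ entries. The expected excess energy, averaged over $\theta$, is at least
\[
\frac{\kappa\ell kp}{4}=\frac{\kappa D}{4p}\geq\frac D{64}\sqrt{\frac J{pm}}\geq\frac D{405}\sqrt{\frac{d\rho}m},
\]
where we used $J/p\geq d\rho/40$. Some $\theta$ attains at least this average.
\end{proof}

\end{document}
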